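# Where to Preempt: Age of Information under a Mixed Tandem of Queues

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Poisson source of rate $\mu_0$ sends status updates through $N$ bufferless exponential servers with arbitrary rates $\mu_1,\dots,\mu_N$. The servers in a set $S$ are non-preemptive and the rest are preemptive. We ask how the age depends on where the non-preemptive servers stand. Let $\sigma_j^2=\sum_{i=0}^{j}\mu_i^{-2}$. We prove that the mean age of information (AoI) and the mean peak AoI (PAoI) each exceed their fully preemptive values by $\sum_{j\in S}(\sigma_j-\sigma_{j-1})$, up to absolute constant factors that do not depend on $N$, on $S$ or on the rates. Hence placing the preemptive servers first minimizes the excess within an absolute factor. For two servers this order is exactly optimal. When all rates equal one, $n$ non-preemptive servers cost order $\sqrt n$ next to the source, but only order $n/\sqrt N$ next to the monitor.

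## I. Introduction

A status update usually crosses several gateways before it reaches its monitor. When it meets an older update at a gateway with no buffer, one of the two is discarded. With memoryless service it is best to keep the newer one, but some gateways cannot interrupt a transmission. A route may therefore mix preemptive and non-preemptive servers. This raises a design question: *if only some of the servers can preempt, which ones should they be?*

The answer is not evident. Updates meet most often near the source, but there they are nearly equally fresh. Far from the source they meet rarely, but keeping the wrong one loses much more. The servers also interact, since a preemptive server can undo a bad choice made upstream.

*Related works:* Costa, Codreanu and Ephremides [1] analyzed AoI and PAoI for one server with packet management. Bedewy, Sun and Shroff [2] showed that preempting everywhere is age-optimal in networks of exponential links. For the fully preemptive tandem, Yates [3], [4] found the mean AoI $\sum_i 1/\mu_i$, which does not depend on the order of the servers. General preemptive networks are treated in [5]. Order is also irrelevant for first-come first-served exponential servers with infinite buffers, by Weber's theorem [6].

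For the fully non-preemptive tandem, Kam and Kompella [7] obtained the mean AoI for two servers, and for three with equal rates. The closest work is that of Sinha, Singhvi, Mankar and Dhillon [8]. They give recursions for the mean PAoI for every $N$ when all servers share one policy. We borrow their view of the source as a server, and their observation that inter-departure times do not depend on the policy. Recent work such as [9], [10] optimizes *when* a single server should preempt. We know of no earlier result on *where* to preempt in a tandem of arbitrary length.

The busy servers evolve like the occupied sites of the asymmetric inclusion process [11], that is, like coalescing random walks. We use two classical tools for such walks: the Karlin–McGregor determinant [12] and empty-interval probabilities [13]. See [14] for a recent treatment. Our resampling step is in the spirit of the correlation inequalities used in [15].

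*Contributions:* We decompose the excess AoI and PAoI exactly into one term per non-preemptive server (Lemma 5). We then determine both excesses up to absolute constants, for every number of servers, all rates and all $2^N$ assignments of policies (Theorems 1 and 2). Up to these constants the costs of the servers add, and a non-preemptive server costs the increment $\sigma_j-\sigma_{j-1}$. This gives constant-factor rules for ordering and upgrading servers (Section V).

## II. System Model

Updates are generated according to a Poisson process of rate $\lambda=\mu_0$, and we call the source stage $0$. They visit servers $1,\dots,N$ in order. Server $j$ holds at most one update and has independent exponential service times of rate $\mu_j$. An update that finds server $j$ busy is dropped if $j\in S$, and replaces the update in service if $j\notin S$. Here $S\subseteq\{1,\dots,N\}$.

The age $\delta(t)$ is $t$ minus the generation time, or *stamp*, of the last delivered update. We work in the stationary regime. The mean AoI is $\Delta_S=\mathbb E[\delta(0)]$. The mean PAoI is $\bar{\mathcal A}_S=\mathbb E[Y]+\mathbb E[T]$, where $Y$ and $T$ are the inter-delivery time and the delay of a typical delivered update [1]. The *excesses* are $\Delta_S-\Delta_\emptyset$ and $\bar{\mathcal A}_S-\bar{\mathcal A}_\emptyset$.

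For $-1\le m\le n\le N$, define
$$\sigma_{m,n}^2=\sum_{m<i\le n}\mu_i^{-2},\qquad \sigma_n=\sigma_{-1,n},\qquad \Sigma(S)=\sum_{j\in S}(\sigma_j-\sigma_{j-1}).$$
Note that
$$\frac{\mu_j^{-2}}{2\sigma_j}\le\sigma_j-\sigma_{j-1}\le\frac{\mu_j^{-2}}{\sigma_j}.\tag{1}$$
We write $x\lesssim y$ if $x\le Cy$ for an absolute constant $C$, and $x\asymp y$ if also $y\lesssim x$.

All $2^N$ systems can be built from the same independent Poisson *clocks* $\Pi_0,\dots,\Pi_N$ on $\mathbb R$, with rates $\mu_0,\dots,\mu_N$. At each point of $\Pi_j$, stage $j$ releases the update it holds, if any. Let $F_j(x)$ be the first point of $\Pi_j$ strictly after $x$. The sets of departure times are
$$D_0=\Pi_0,\qquad D_j=F_j(D_{j-1}),$$
and they do not depend on $S$. A point $d\in D_j$ takes its stamp from one of the points of $D_{j-1}$ mapped to it: the earliest if $j\in S$, and the latest otherwise. Stamps therefore increase strictly along each $D_j$.

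Put $F_{m,n}=F_n\circ\dots\circ F_{m+1}$. We call $(F_{m,n}(x))_{n\ge m}$ the *path* from time $x$ at stage $m$. Paths keep their order, and two paths that merge stay together. Let $\mathrm{nx}_m(y)$ and $\mathrm{pv}_m(y)$ be the nearest points of $D_m$ strictly after and strictly before $y$. We set $\mathrm{nx}_{-1}(y)=\mathrm{pv}_{-1}(y)=y$.

## III. Departures from Queues in Tandem

This section collects estimates that do not involve $S$. For $m<n$ and fixed $x$, the displacement $Z_{m,n}=F_{m,n}(x)-x$ is a sum of independent exponentials. Its standard deviation is $\sigma=\sigma_{m,n}$ and its density $g$ is log-concave. We use the standard fact that every log-concave density with mean $\bar z$ and standard deviation $\sigma$ satisfies
$$g(y)\lesssim\sigma^{-1}e^{-c|y-\bar z|/\sigma}\tag{2}$$
for an absolute $c>0$ (see [16, Sec. 5]). Let $W_{m,n}$ be the difference of two independent copies of $Z_{m,n}$. Put $\phi_{m,n}(t)=\mathbb P(|W_{m,n}|<t)$ for $t>0$, with $\phi_{n,n}=1$.

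The first lemma states the classical two-path formulas in our setting.

**Lemma 1.** *Let $m<n$ and $a<b$.*

1. *On the event $F_{m,n}(a)\ne F_{m,n}(b)$, this pair has density $g(y_1-a)g(y_2-b)-g(y_1-b)g(y_2-a)$ on $y_1<y_2$. The event has probability $\phi_{m,n}(b-a)$, and*
$$\phi_{m,n}(t)\asymp\min\{1,t/\sigma_{m,n}\}.\tag{3}$$
2. *$D_n$ meets a given interval of length $t$ with probability $\phi_{-1,n}(t)$. Its intensity satisfies $\nu_n\asymp1/\sigma_n$.*

*Proof.* After one stage of rate $\mu$, the unmerged pair has density $\mu^2e^{-\mu(y_1-a)-\mu(y_2-b)}$ on $a<y_1<b<y_2$. This equals the stated determinant. The Cauchy–Binet formula extends it to several stages, and integration gives $\phi_{m,n}(b-a)$.

The upper bound in (3) follows from (2). For the lower bound, $\phi_{m,n}$ is concave because $W_{m,n}$ is symmetric and log-concave, and $\phi_{m,n}(2\sigma)\ge1/2$ by Chebyshev's inequality.

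For part 2, let $B_j(x)$ be the last point of $\Pi_j$ before $x$. Almost surely, $D_j$ meets $(x,x')$ if and only if $D_{j-1}$ meets $(B_j(x),B_j(x'))$. So $D_n$ meets $(x,x')$ exactly when the two backward paths through $\Pi_n,\dots,\Pi_0$ do not merge. Now apply part 1 in reversed time. Finally, $\nu_n=\lim_{t\downarrow0}\phi_{-1,n}(t)/t$, since $D_n$ is simple and stationary. ∎

We next study merging at a prescribed server. Fix $0\le m<j$, and write $\mu=\mu_j$, $\sigma=\sigma_{m,j}$ and $\bar z=\mathbb E[Z_{m,j}]$. Let $M(a,b)$ be the event that the paths from $a<b$ at stage $m$ first merge at server $j$. With $t=b-a$ and $X=F_{m,j-1}(b)-b$, define
$$k(t)=\mathbb P(M(a,b)),\qquad L(t)=\mathbb E\big[\sigma+|X-\bar z|\,;M(a,b)\big].$$
In particular $\sigma k\le L$.

**Lemma 2.** *We have*
$$\int_0^\infty t\,k(t)\,dt=\mu^{-2},\qquad\int_0^\infty t^3k(t)\,dt=6\sigma^2\mu^{-2},\tag{4}$$
$$\int_0^\infty t\,L(t)\,dt\le4\sigma\mu^{-2},\qquad L(t)\lesssim\frac{\mu^{-2}}{\sigma\,(1+t/\sigma)^{4}}.\tag{5}$$
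*For each $\epsilon\in(0,1)$ there is $c_\epsilon>0$, depending only on $\epsilon$, such that*
$$k(t)\ge c_\epsilon\,\mu^{-2}\sigma^{-2}\qquad\text{for }\epsilon\sigma\le t\le\sigma/\epsilon.\tag{6}$$

*Proof.* If $j=m+1$, then $\sigma=1/\mu$, $k(t)=e^{-\mu t}$ and $L=2\sigma k$, and all claims are immediate.

Otherwise let $f$ and $g$ be the densities of $Z_{m,j-1}$ and $Z=Z_{m,j}$, so that $g'=\mu(f-g)$. Paths that enter server $j$ at times $y_1<y_2$ merge there with probability $e^{-\mu(y_2-y_1)}$. Integrating over $y_1$ in Lemma 1 gives
$$\begin{aligned}\mathbb P(M(a,b),X\in dy)&=\mu^{-1}\big[g(y+t)f(y)-g(y)f(y+t)\big]dy\\&=\mu^{-2}\big[g(y+t)g'(y)-g(y)g'(y+t)\big]dy.\end{aligned}\tag{7}$$
Hence $k=-2\mu^{-2}w'$, where $w$ is the density of $W_{m,j}$. Integration by parts gives (4).

Let $h(y)=\mathbb E[(Z-y)^+]$. Integrating (7) against $t\,dt$ yields
$$\mu^{-2}(g'h-gh')\,dy=\mu^{-2}\big[(gh)'-2gh'\big]dy.$$
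Since $|h'|\le1$, the integral of the last bracket against $|y-\bar z|$ is at most $\int gh+2\,\mathbb E|Z-\bar z|\le3\sigma$. With (4), this proves the first bound in (5).

For the second bound, let $v(y)=1+|y-\bar z|/\sigma$, so that $1+t/\sigma\le v(y)v(y+t)$. By (7),
$$(1+t/\sigma)^4L(t)\le2\sigma\mu^{-2}\,\sup(v^5g)\int v^5|g'|.$$
Integrating by parts on each side of the mode of $g$ gives $\int v^5|g'|\le2\sup(v^5g)+5\sigma^{-1}\int v^4g$. By (2), both $\sup(v^5g)$ and $\int v^5|g'|$ are therefore $\lesssim1/\sigma$.

Finally, the difference of two i.i.d. exponentials is a centered Gaussian with an exponentially distributed variance. So $W_{m,j}$ is a centered Gaussian with random variance $\Theta=2\sum_{m<i\le j}E_i\mu_i^{-2}$, where the $E_i$ are independent unit exponentials. Thus
$$-w'(t)=(2\pi)^{-1/2}\,\mathbb E\big[t\,\Theta^{-3/2}e^{-t^2/(2\Theta)}\big].$$
We have $\mathbb E[\Theta]=2\sigma^2$ and $\mathbb E[\Theta^2]\le8\sigma^4$. The Paley–Zygmund and Markov inequalities give $\mathbb P(\sigma^2\le\Theta\le32\sigma^2)\ge1/16$, and (6) follows. ∎

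To handle further paths, we resample the clocks. A path $\gamma$ from a fixed time inspects $\Pi_l$ only on $(\gamma_{l-1},\gamma_l]$. Given $\gamma$, the restrictions of the clocks to $(-\infty,\gamma_{l-1}]$ and to $(\gamma_l,\infty)$ are independent Poisson processes. Until it merges with $\gamma$, an earlier path uses only the former restrictions and a later path only the latter. This gives two constructions.

- **(R1)** Replace each $\Pi_l$ on $(\gamma_{l-1},\gamma_l]$ by fresh Poisson points. The new clocks have the original law and are independent of $\gamma$. Paths that do not merge with $\gamma$ are unchanged.
- **(R2)** Replace each $\Pi_l$ on $(-\infty,\gamma_l]$ instead. The new clocks have the original law and are independent of $\gamma$ and all earlier paths. Later paths that do not merge with $\gamma$ are unchanged.

**Lemma 3.**

1. *Let $\xi_l=F_{-1,l}(0)$. Given $\xi_0,\dots,\xi_m$, the parts of $D_m$ before and after $\xi_m$ are independent. Both are contained in a copy of $D_m$ that is independent of $\xi_0,\dots,\xi_m$.*
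2. *In the setting of Lemma 2, for fixed $a<b<b'$,*
$$\mathbb E\big[F_{m,j}(b')-F_{m,j}(b)\,;M(a,b)\big]\le(b'-b)\,k(b-a)+2L(b-a).\tag{8}$$

*Proof.* Part 1 follows from the preceding paragraph and (R1), since $D_m=F_{-1,m}(\mathbb R)$.

For part 2, apply (R2) to the path from $b$. Let $Z'$ be the displacement of $b'$ under the new clocks. The difference in (8) is either zero or $b'+Z'-F_{m,j}(b)$. So it is at most
$$(b'-b)+|Z'-\bar z|+|X-\bar z|+\big(F_{m,j}(b)-F_{m,j-1}(b)\big).$$
The second and fourth terms are each independent of $M(a,b)$, and each has mean at most $\sigma$. ∎

The last estimate applies to a random time that may depend on the clocks in any way.

**Lemma 4.** *For any random time $y$ and constant $z$,*
$$\mathbb E[(\mathrm{nx}_m(y)-z)^2]\le4\,\mathbb E[(y-z)^2]+8\sigma_m^2,$$
*and the same bound holds for $\mathrm{pv}_m(y)$.*

*Proof.* If $|\mathrm{nx}_m(y)-z|>2x$, then either $|y-z|>x$ or $D_m$ misses $(z+x,z+2x]$. By Lemma 1, the latter event has probability $\mathbb P(|W_{-1,m}|\ge x)$. Integrate against $2x\,dx$. The argument for $\mathrm{pv}_m$ is symmetric. ∎

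## IV. Age under Mixed Queues in Tandem

We follow the boundary between the updates generated before and after time $0$. Let $\tau_j$ be the first point of $D_j$ with a positive stamp. Put $\tau_j^-=\mathrm{pv}_j(\tau_j)$, $G_j=\tau_j-\tau_j^-$ and $\tau_{-1}=0$. For $j\ge1$, the event of a *collision* at server $j$ is
$$K_j=\{F_j(\tau_{j-1}^-)=F_j(\tau_{j-1})\}.$$
The rule for stamps gives
$$\begin{aligned}&\text{off }K_j:&&\tau_j^-=F_j(\tau_{j-1}^-)\ \text{ and }\ \tau_j=F_j(\tau_{j-1});\\&\text{on }K_j,\ j\notin S:&&\tau_j=F_j(\tau_{j-1});\\&\text{on }K_j,\ j\in S:&&\tau_j^-=F_j(\tau_{j-1}).\end{aligned}\tag{9}$$
Since $\xi_0=\tau_0$, induction shows that
$$\xi_j\in\{\tau_j^-,\tau_j\}\quad\text{for every }j\text{ and every }S.\tag{10}$$
So the boundary always lies next to the path $\xi$, whatever the policies. When $S=\emptyset$, we have $\tau_j=\xi_j$.

The variance of $\xi_m$ is $\sigma_m^2$. By (10) and Lemma 4, $\mathbb E[(\tau_m-\mathbb E\xi_m)^2]\lesssim\sigma_m^2$. A second use of Lemma 4 shows that, for $y\in\{\xi_m,\tau_m\}$ and every constant $x$,
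$$\mathbb E\big[\mathrm{nx}_m(y+x)-\mathrm{pv}_m(y+x)\big]\lesssim\sigma_m,\qquad\text{and in particular}\quad\mathbb E[G_m]\lesssim\sigma_m.\tag{11}$$

Both excesses can now be written exactly in terms of collisions.

**Lemma 5.** *For every $S$,*
$$\Delta_S-\Delta_\emptyset=\mathbb E[\tau_N-\xi_N]=\sum_{j\in S}\mathbb E[G_j;K_j],\tag{12}$$
$$\bar{\mathcal A}_S-\bar{\mathcal A}_\emptyset=\frac{\mathbb P(\tau_N\ne\xi_N)}{\nu_N}=\frac1{\nu_N}\sum_{j\in S}\mathbb E[\phi_{j,N}(G_j);K_j].\tag{13}$$

*Proof.* We have $\delta(x)<x$ exactly when $\tau_N\le x$. By stationarity the age has the law of $\tau_N$, which gives the first equality in (12).

The delivery times do not depend on $S$, so the peak excess is the difference of the mean delays. Let $u_S(d)$ be the stamp of $d\in D_N$. It is a point of $\Pi_0$ whose path ends at $d$, and $u_\emptyset(d)$ is the latest such point. By Campbell's formula [17], $\nu_N(\bar{\mathcal A}_S-\bar{\mathcal A}_\emptyset)$ is the expected number of $d\in D_N$ with $u_S(d)\le0<u_\emptyset(d)$. These are the points of $D_N\cap[\xi_N,\tau_N)$. By (10) there is one if $\tau_N\ne\xi_N$, and none otherwise. This gives the first equality in (13).

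By (9), the points $F_{j,N}(\tau_j)$, $0\le j\le N$, form a nondecreasing sequence in $D_N$ from $\xi_N$ to $\tau_N$. Summing its increments,
$$\tau_N-\xi_N=\sum_{j\in S}\mathbf 1_{K_j}\big[F_{j,N}(\tau_j)-F_{j,N}(\tau_j^-)\big].$$
By (10), at most one term is nonzero. Given $\Pi_0,\dots,\Pi_j$, the bracket has mean $G_j$ and is nonzero with probability $\phi_{j,N}(G_j)$. Both remaining equalities follow. ∎

A collision at a non-preemptive server opens a gap of order at least $\sigma_j$.

**Lemma 6.** *For $j\in S$, the law of $G_j$ given $K_j$ stochastically dominates that of $|W_{-1,j}|$. Hence $\mathbb P(G_j\ge c_0\sigma_j\mid K_j)\ge1/2$ for an absolute $c_0\in(0,1)$, and*
$$\mathbb E[G_j;K_j]\gtrsim\sigma_j\,\mathbb P(K_j).\tag{14}$$

*Proof.* Let $p_1<p_2<\cdots$ be the positive points of $\Pi_0$. Let $\mathcal G_n$ be generated by all points of $\Pi_0$ up to $p_n$ and their paths. By (9), $\tau_l=F_{0,l}(p_{n_l})$ for indices $n_l$ defined as follows. Start with $n_0=1$. If $l\in S$ and $K_l$ occurs, let $n_l$ be the first $n$ with $F_{0,l}(p_n)>F_{0,l}(p_{n_{l-1}})$. Otherwise let $n_l=n_{l-1}$.

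On $\{n_{l-1}=n\}$, the event $K_l$ is determined by $\mathcal G_n$, because $\tau_{l-1}^-$ lies on the path of an earlier update. By induction, each $n_l$ is a stopping time for $(\mathcal G_n)$.

Thus $K_j\cap\{n_{j-1}=n\}\in\mathcal G_n$, and on this event $\tau_j^-=F_{0,j}(p_n)$. Apply (R2) to the path of $p_n$, and also resample $\Pi_0$ up to the stopping time $p_n$. The points of $D_j$ after $F_{0,j}(p_n)$ then lie in a copy of $D_j$ independent of $\mathcal G_n$. Lemma 1 and summation over $n$ give the domination. The rest follows from (3). ∎

Because the rates are arbitrary, one slow stage may account for much of $\sigma_j^2$. We classify the servers accordingly. For $j\in S$, let $m=m(j)$ be the least index with $\sigma_m^2\ge\sigma_j^2/2$.

- **Type 1:** $m=j$. Then $\mu_j\sigma_j\asymp1$.
- **Type 2:** $\sigma_{m,j}^2\ge\sigma_j^2/4$. Then $\sigma_m\asymp\sigma_{m,j}\asymp\sigma_j$.
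- **Type 3:** $m<j$, $\sigma_{m,j}^2<\sigma_j^2/4$ and $m\notin S$. Here $m=0$ is allowed.
- **Type 4:** $m<j$, $\sigma_{m,j}^2<\sigma_j^2/4$ and $m\in S$.

In types 3 and 4 we have $\mu_m^{-2}=\sigma_j^2-\sigma_{m-1}^2-\sigma_{m,j}^2>\sigma_j^2/4$, so
$$1\le\mu_m\sigma_j<2.\tag{15}$$
The next two lemmas treat types 1 to 3. Servers of type 4 will be charged to the slow server $m$. In both proofs, $k$, $L$, $M$ and $\sigma=\sigma_{m,j}$ refer to the pair $(m(j),j)$.

**Lemma 7.** *If $j\in S$ has type 1, 2 or 3, then $\mathbb P(K_j)\gtrsim\mu_j^{-2}/\sigma_j^2$.*

*Proof. Type 1.* By Jensen's inequality and (11),
$$\mathbb P(K_j)=\mathbb E[e^{-\mu_jG_{j-1}}]\ge e^{-\mu_j\mathbb E[G_{j-1}]}\gtrsim1.$$

For the other two types, (9) shows that $K_j$ contains $M(\tau_m^-,\tau_m)$. Therefore $\mathbb P(K_j)\ge\mathbb E[k(G_m)]$.

*Type 2.* By (10), $G_m$ is the distance from $\xi_m$ to one of its neighbors in $D_m$. Lemma 3 gives $\mathbb P(G_m<\epsilon\sigma)\le2\epsilon\sigma\nu_m\lesssim\epsilon$. By (11) and Markov's inequality, $\mathbb P(G_m>\sigma/\epsilon)\lesssim\epsilon$. Choose an absolute $\epsilon$ for which these two probabilities sum to at most $1/2$, and apply (6).

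*Type 3.* Let $\tau_{m-1}-U$ and $\tau_{m-1}+U'$ be the points of $\Pi_m$ on either side of $\tau_{m-1}$. The variables $U,U'$ are exponential with rate $\mu_m$, and independent of each other and of the earlier clocks. Since $m\notin S$, we have $\tau_m=\tau_{m-1}+U'$. So $G_m=U+U'$ whenever $x=\tau_{m-1}-U$ belongs to $D_m$.

Given $U$, $U'$ and the earlier clocks, this happens with probability $\exp(-\mu_m(x-\mathrm{pv}_{m-1}(x)))$. Average over the earlier clocks. By Jensen's inequality, (11) and (15), the result is $\gtrsim1$, uniformly in $U$ and $U'$.

The law of $G_m$ is therefore at least a constant times $\mu_m^2te^{-\mu_mt}dt$. On $(0,2\sigma_j]$ this is $\gtrsim\sigma_j^{-2}\,t\,dt$. By (4),
$$\int_0^{2\sigma_j}t\,k(t)\,dt\ge\mu_j^{-2}\Big(1-\frac{6\sigma^2}{4\sigma_j^2}\Big)\ge\frac58\,\mu_j^{-2},$$
which completes the proof. ∎

**Lemma 8.** *If $j\in S$ has type 1, 2 or 3, then $\mathbb E[G_j;K_j]\lesssim\mu_j^{-2}/\sigma_j$.*

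*Proof.* For type 1 this follows from (11). Now let $m<j$, and write $b^+=\mathrm{nx}_m(b)$.

Suppose that $K_j$ occurs. The updates leaving stage $j-1$ at $\tau_{j-1}^-$ and $\tau_{j-1}$ left stage $m$ at some times $a$ and $b_0$. The signs of their stamps give $a<\tau_m\le b_0$. Let $b\ge b_0$ be the last point of $D_m$ with $F_{m,j}(b)=\tau_j^-$. Then $M(a,b)$ occurs and $G_j=F_{m,j}(b^+)-F_{m,j}(b)$.

Sum over all possible pairs $(a,b)$, condition on $\Pi_0,\dots,\Pi_m$, and apply (8). This gives
$$\mathbb E[G_j;K_j]\le\mathbb E\sum_{\substack{a,b\in D_m\\a<\tau_m\le b}}\big[(b^+-b)\,k(b-a)+2L(b-a)\big].\tag{16}$$

*Type 2.* By (10), every pair in (16) satisfies $a\le\xi_m\le b$. Put $\rho(x)=(1+x/\sigma)^{-2}$. By (5) and $k\le L/\sigma$, the right side of (16) is $\lesssim\mu_j^{-2}\sigma^{-2}\,\mathbb E[Q_-Q_+]$, where
$$Q_-=\sum_{a\le\xi_m}\rho(\xi_m-a),\qquad Q_+=\sum_{b\ge\xi_m}(\sigma+b^+-b)\,\rho(b-\xi_m),$$
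and both sums run over $D_m$. By Lemma 3, $Q_-$ and $Q_+$ are independent given the path $\xi$, and the conditional mean of $Q_-$ is at most $1+\nu_m\sigma\lesssim1$. Likewise, the part of $Q_+$ with weight $\sigma$ has mean $\lesssim\sigma$.

For the remaining part of $Q_+$, (11) gives
$$\mathbb E\sum_{\xi_m\le b\le\xi_m+x}(b^+-b)=\mathbb E[\mathrm{nx}_m(\xi_m+x)-\xi_m]\lesssim x+\sigma.$$
Integrating against $-\rho'(x)\,dx$ bounds the mean of that part by a constant times $\sigma$. Hence $\mathbb E[Q_-Q_+]\lesssim\sigma$, and the claim follows from $\sigma\asymp\sigma_j$.

*Type 3.* Here $\tau_m=F_m(\tau_{m-1})$. So every pair in (16) consists of points of $\Pi_m$ with $a\le\tau_{m-1}<b$. Moreover, $b^+=F_m(\mathrm{nx}_{m-1}(b))$ almost surely. Using this expression for $b^+$, enlarge the sum to all such pairs in $\Pi_m$.

The clock $\Pi_m$ is independent of $\tau_{m-1}$ and $D_{m-1}$, so the Mecke formula [17] applies. Pairs at distance $t$ have intensity $\mu_m^2\,t\,dt$. For a point inserted at $b=\tau_{m-1}+x$, the mean of $b^+-b$ is $\lesssim\sigma_{m-1}+1/\mu_m\lesssim\sigma_j$ by (11), uniformly in $x$. By (4), (5) and (15),
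$$\mathbb E[G_j;K_j]\lesssim\mu_m^2\int_0^\infty t\,\big[\sigma_jk(t)+L(t)\big]dt\lesssim\mu_m^2\,\sigma_j\,\mu_j^{-2}\lesssim\frac{\mu_j^{-2}}{\sigma_j}.\qquad∎$$

These lemmas determine the excess of the mean AoI.

**Theorem 1.** *There are absolute constants $0<c<C<\infty$ such that, for every $N$, all positive rates $\mu_0,\dots,\mu_N$ and every $S\subseteq\{1,\dots,N\}$,*
$$c\,\Sigma(S)\le\Delta_S-\sum_{i=0}^N\frac1{\mu_i}\le C\,\Sigma(S).$$

*Proof.* We have $\Delta_\emptyset=\mathbb E[\xi_N]=\sum_i1/\mu_i$. Let $S'$ be the set of servers of types 1 to 3. By (1), (14) and Lemmas 7 and 8,
$$\mathbb E[G_j;K_j]\asymp\sigma_j\,\mathbb P(K_j)\asymp\sigma_j-\sigma_{j-1}\qquad(j\in S').\tag{17}$$

Group the servers of type 4 by the value of $m(j)$. Let $J$ be one group, with common value $m$ and largest element $n$. By (15), $\mu_m^{-2}>\sigma_n^2/4\ge\sigma_m^2/4$. So $m$ itself has type 1 or 2, and $m\in S'$. By (1),
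$$\sigma_n\le\frac{4\mu_m^{-2}}{\sigma_m}\le8(\sigma_m-\sigma_{m-1}).$$
Clearly $\Sigma(J)\le\sigma_n$. Also, (12) applied to the first $n$ servers, with (10) and (11), gives
$$\sum_{j\in J}\mathbb E[G_j;K_j]\le\mathbb E[\tau_n-\xi_n]\le\mathbb E[G_n]\lesssim\sigma_n.$$
Different groups have different values of $m$. Hence $\Sigma(S)\le9\,\Sigma(S')$, and the servers of type 4 contribute $\lesssim\Sigma(S')$ to (12). The theorem now follows from (12) and (17). ∎

### A. Mean Peak Age of Information

Each term of (13) depends on the downstream servers through $\phi_{j,N}$ and $\nu_N$. In the total, these two effects cancel up to a constant factor.

**Theorem 2.** *There are absolute constants $0<c<C<\infty$ such that, for every $N$, all positive rates $\mu_0,\dots,\mu_N$ and every $S\subseteq\{1,\dots,N\}$,*
$$c\,\Sigma(S)\le\bar{\mathcal A}_S-\bar{\mathcal A}_\emptyset\le C\,\Sigma(S).$$

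*Proof.* By (13) and Lemma 1, the excess is $\asymp\sum_{j\in S}R_j$, where $R_j=\sigma_N\,\mathbb E[\phi_{j,N}(G_j);K_j]$.

By (3), $\phi_{j,N}(t)\gtrsim\min\{1,t/\sigma_N\}$. Lemma 6 then gives $R_j\gtrsim\sigma_j\mathbb P(K_j)$. Summing over $S'$ and using (17) and $\Sigma(S)\le9\,\Sigma(S')$ proves the lower bound.

For the upper bound, recall that $\sigma_N^2=\sigma_j^2+\sigma_{j,N}^2$. If $\sigma_{j,N}\ge\sigma_j$, then (3) gives $\phi_{j,N}(t)\lesssim t/\sigma_N$, so $R_j\lesssim\mathbb E[G_j;K_j]$. Otherwise $R_j\le\sqrt2\,\sigma_j\mathbb P(K_j)\lesssim\mathbb E[G_j;K_j]$ by (14). Now sum over $S$, and use (12) and Theorem 1. ∎

For two servers, Lemma 5 can be evaluated exactly. The proof is in the Appendix.

**Corollary 1.** *Consider a preemptive server of rate $\alpha$ and a non-preemptive server of rate $\beta$, and let $r=\lambda+\alpha+\beta$. In either order, the excess AoI equals the excess PAoI. It is*
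$$\frac{\lambda}{\beta(\lambda+\beta)}$$
*if the non-preemptive server is first, and*
$$\frac{\lambda\alpha}{\beta r}\Big(\frac1{\lambda+\alpha}+\frac1{\lambda+\beta}+\frac1{\alpha+\beta}-\frac1r\Big)$$
*if the preemptive server is first. The second value is strictly smaller for all rates.*

## V. Placement Rules and Discussion

We first note that both fully preemptive baselines are independent of the order of the servers. This is clear for $\Delta_\emptyset$. Under full preemption, the delivered stamps are the jump points $u$ of $F_{-1,N}$, and the peaks are $F_{-1,N}(u)-u$. Locating the jumps on finer and finer grids shows that their intensity and the law of the peak are determined by the two-path law in Lemma 1. That law is symmetric in the rates. So comparing the excesses of two orders is the same as comparing their ages.

**Corollary 2.** *The following hold for both the excess AoI and the excess PAoI.*

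1. *Fix $\lambda$ and a collection of servers, each with its own rate and policy. Let $V$ be the sum of $\mu_j^{-2}$ over the non-preemptive ones. Over all orders of the servers,*
$$\min(\text{excess})\asymp\sigma_N-\sqrt{\sigma_N^2-V},\qquad\max(\text{excess})\asymp\sqrt{\lambda^{-2}+V}-\lambda^{-1}.$$
*Every order with the preemptive servers first is within an absolute factor of the minimum. Every order with them last is within an absolute factor of the maximum.*
2. *Fix the order, and suppose that only $n$ servers can be made preemptive. Choosing the $n$ servers with the largest values of $\sigma_j-\sigma_{j-1}$ minimizes the excess within an absolute factor.*
3. *If $\lambda=\mu_1=\dots=\mu_N=\mu$, the excess is $\asymp\mu^{-1}\sum_{j\in S}j^{-1/2}$.*

*Proof.* For part 1, write $\Sigma(S)=\int_I\frac{dx}{2\sqrt x}$ with $I=\bigcup_{j\in S}(\sigma_{j-1}^2,\sigma_j^2]$. In every order, $I$ is a subset of $(\lambda^{-2},\sigma_N^2]$ of measure $V$. The integrand decreases, so the integral is smallest when $I$ is at the right end and largest when it is at the left end. Now apply Theorems 1 and 2. Parts 2 and 3 follow directly from the same theorems. ∎

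Part 3 shows how much placement can matter. Take all rates equal to one. Then $n$ non-preemptive servers cost order $\sqrt n$ at the head of the line and order $n/\sqrt N$ at its tail. The last $\lfloor\sqrt N\rfloor$ servers can therefore give up preemption at a bounded total cost, while the first $\lfloor\sqrt N\rfloor$ would cost order $N^{1/4}$. Along an infinite line, the excess stays bounded if and only if $\sum_{j\in S}j^{-1/2}<\infty$.

We have not computed the constants in Theorems 1 and 2. They cannot be equal: for one non-preemptive server, the ratio of the excess to $\Sigma(S)$ tends to $2$ as $\lambda\to0$ and to $1$ as $\lambda\to\infty$. Exact optimality of placing the preemptive servers first is proved here only for $N=2$. With unit rates, that choice lowers the excess from $1/2$ to $7/18$.

## VI. Conclusion

For a Poisson source and any tandem of bufferless exponential servers, the loss in mean AoI and mean PAoI due to non-preemption is, up to absolute constants, $\sum_{j\in S}(\sigma_j-\sigma_{j-1})$. The reason is that under every mix of policies, the boundary between old and new updates stays next to a single path that does not depend on the policies. Since the square root is concave, a given server's weight in this sum is largest near the source. Whether placing the preemptive servers first is exactly optimal for $N\ge3$ remains open.

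## References

[1] M. Costa, M. Codreanu and A. Ephremides, "On the age of information in status update systems with packet management," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

[2] A. M. Bedewy, Y. Sun and N. B. Shroff, "The age of information in multihop networks," *IEEE/ACM Trans. Netw.*, vol. 27, 2019.

[3] R. D. Yates, "Age of information in a network of preemptive servers," *IEEE INFOCOM Workshops*, 2018, arXiv:1803.07993.

[4] R. D. Yates, "The age of information in networks: Moments, distributions, and sampling," *IEEE Trans. Inf. Theory*, vol. 66, 2020.

[5] R. Nasser, I. Issa and I. Abou-Faycal, "Age distribution in arbitrary preemptive memoryless networks," arXiv:2202.01297, 2022.

[6] R. R. Weber, "The interchangeability of ·/M/1 queues in series," *J. Appl. Probab.*, vol. 16, 1979.

[7] C. Kam and S. Kompella, "On the age of information for non-preemptive queues in tandem," *Frontiers Commun. Netw.*, vol. 3, 2022.

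[8] A. Sinha, S. Singhvi, P. D. Mankar and H. S. Dhillon, "Peak age of information under tandem of queues," *IEEE ISIT*, 2024, arXiv:2405.02705.

[9] A. Li, Y. İnce and E. Uysal, "Taming the heavy tail: Age-optimal preemption," arXiv:2601.16624, 2026.

[10] N. Akar, M. Moltafet, S. Ulukus, M. Codreanu and R. D. Yates, "Squeezing the most out of preemption for AoI minimization: Single-source case," arXiv:2607.19216, 2026.

[11] S. Reuveni, I. Eliazar and U. Yechiali, "Asymmetric inclusion process," *Phys. Rev. E*, vol. 84, 2011.

[12] S. Karlin and J. McGregor, "Coincidence probabilities," *Pacific J. Math.*, vol. 9, 1959.

[13] C. R. Doering and D. ben-Avraham, "Interparticle distribution functions and rate equations for diffusion-limited reactions," *Phys. Rev. A*, vol. 38, 1988.

[14] P. Śniady, "Coalescing random walks via the coalescence determinant," arXiv:2602.20043, 2026.

[15] J. van den Berg and H. Kesten, "Asymptotic density in a coalescing random walk model," *Ann. Probab.*, vol. 28, 2000.

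[16] L. Lovász and S. Vempala, "The geometry of logconcave functions and sampling algorithms," *Random Structures Algorithms*, vol. 30, 2007.

[17] G. Last and M. Penrose, *Lectures on the Poisson Process*, Cambridge University Press, 2017.

## Appendix

*Proof of Corollary 1.* Put $p=(\lambda+\alpha)(\lambda+\beta)(\alpha+\beta)$. The mean inter-delivery time for two servers, computed in the Appendix of [8], is
$$\frac1{\nu_2}=\frac1\lambda+\frac1\alpha+\frac1\beta-\frac1r=\frac{p}{\lambda\alpha\beta r}.$$
The gap $G_0$ has density $\lambda^2te^{-\lambda t}$.

*Non-preemptive server first.* Here $\mathbb P(K_1)=\lambda^2/(\lambda+\beta)^2$. Given $K_1$, the gap $G_1$ is a sum of independent exponentials of rates $\lambda$ and $\beta$. Since $\phi_{1,2}(t)=1-e^{-\alpha t}$,
$$\mathbb E[G_1\mid K_1]=\frac{\lambda+\beta}{\lambda\beta},\qquad\mathbb E[\phi_{1,2}(G_1)\mid K_1]=\frac{\alpha r}{(\lambda+\alpha)(\alpha+\beta)}.$$
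Both (12) and (13) then equal $\lambda/(\beta(\lambda+\beta))$.

*Preemptive server first.* The event $K_2$ is decided by time $\tau_1$. Just after that time, server 1 is idle and server 2 is busy. When server 2 finishes, server 1 is idle with probability $(\alpha+\beta)/r$. Thus
$$\mathbb E[G_2\mid K_2]=\frac{\alpha+\beta}{\lambda r}+\frac1\alpha+\frac1\beta=\frac1{\nu_2},$$
and both excesses equal $\mathbb P(K_2)/\nu_2$.

It remains to find $\mathbb P(K_2)=\mathbb E[e^{-\beta G_1}]$. Write $G_1=(\tau_1-\tau_0)+H$ with $H=\tau_0-\tau_1^-$. The first term is exponential with rate $\alpha$ and independent of $H$. Let $E=F_1(\tau_0^-)-\tau_0^-$, which is exponential with rate $\alpha$ and independent of $G_0$.

If $E<G_0$, then $H=G_0-E$. Otherwise $H=G_0+H'$, where $H'$ is the time elapsed at $\tau_0^-$ since the last point of $D_1$. The variable $H'$ is independent of $(E,G_0)$ and has the stationary backward recurrence law of $D_1$. The process $D_1$ is renewal, and its intervals are sums of independent exponentials of rates $\lambda$ and $\alpha$. Hence $\mathbb E[e^{-\beta H'}]=\lambda\alpha r/p$, and
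$$\begin{aligned}\mathbb P(K_2)&=\frac{\alpha}{\alpha+\beta}\left[\frac{\alpha\lambda^2}{(\lambda+\alpha)(\lambda+\beta)}\Big(\frac1{\lambda+\alpha}+\frac1{\lambda+\beta}\Big)+\frac{\lambda^2}{r^2}\cdot\frac{\lambda\alpha r}{p}\right]\\&=\frac{\lambda^2\alpha^2}{p}\Big(\frac1{\lambda+\alpha}+\frac1{\lambda+\beta}+\frac1{\alpha+\beta}-\frac1r\Big).\end{aligned}$$
Dividing by $\nu_2$ gives the stated value.

The comparison of the two orders reduces to
$$\frac1{\alpha+\lambda}+\frac1{\alpha+\beta}<\frac1\alpha+\frac1{\alpha+\lambda+\beta},$$
which holds because $1/x$ is strictly convex. ∎
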